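\documentclass[abstract,DIV=15]{scrartcl}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{remark}[lemma]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\bmp}{\textsc{BallMidpoint}}
\DeclareMathOperator{\conv}{conv}

\title{A Short Proof of the BallMidpoint Contraction Bound in Non-Split Dynamic Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work revisits the \bmp{} algorithm for asymptotic agreement in $\R^d$, in which each node repeatedly moves to the center of the smallest ball enclosing the vectors it receives. Aab, Melnyk, and Schmid (2026) proved that in non-split dynamic networks, where any two nodes hear from a common node in every round, this algorithm solves asymptotic agreement with contraction rate at most $\sqrt{2d/(3d+1)}$. Their proof rests on a sharp theorem stating how much pairwise intersecting balls must be inflated to share a point.

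We give a short, self-contained proof of their result, with the same constant for every dimension and every round. It inflates no balls and constructs no common point. We use the classical weights that express the center of a smallest enclosing ball as an average of $d+1$ boundary points. Taken for the new states of the nodes, these weights yield two inequalities for one mean squared radius, and eliminating this quantity gives the bound.
\end{abstract}

\section{Introduction}

Asymptotic agreement asks the nodes of a network to exchange and update vectors so that all of them approach one point in the convex hull of the inputs. The vectors may be positions of robots that want to meet, or parameters of models that are trained together. When the nodes move or links fail, the communication graph differs from round to round, and one would like a speed of convergence that is guaranteed for every admissible sequence of graphs.

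In this work, the admissible graphs are the non-split graphs, in which any two nodes receive a vector from a common node. For this model, F\"ugger and Nowak~\cite{FN18} gave an algorithm that shrinks the diameter of the vectors by a factor of $\sqrt{7/8}$ per round, regardless of the dimension $d$. Aab, Melnyk, and Schmid~\cite{AMS26} recently analyzed Melnyk's \bmp{} algorithm~\cite{M26} in the same model. Their main theorem states that the radius of the smallest ball enclosing all vectors shrinks by a factor of $\sqrt{2d/(3d+1)}$ per round.

The obstacle in the analysis is that the local balls of the nodes meet in pairs but need not have a common point. The proof in~\cite{AMS26} creates such a point by inflating all local balls by the factor $\sqrt{2d/(d+1)}$. That this factor suffices is a separate theorem, which is imported from~\cite{CMMS26}. The proof then places a center at a suitable position between the common point and the old center, and bounds its distance to every new vector.

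We show that neither of these auxiliary points is needed. Instead of constructing a ball around the new vectors, we take their smallest enclosing ball and estimate its radius from the points that support it.

\paragraph*{Our contribution.}
Our results concern \bmp{} in the non-split model:
\begin{itemize}
  \item We reprove Theorem~1 of~\cite{AMS26} in full: convergence, agreement, validity, and contraction at most $\sqrt{2d/(3d+1)}$ in every round, for all $d\ge1$ and any finite number of nodes. The proof consists of one classical lemma, which we prove, and two short estimates. Its only outside tools are the separation of a point from a convex set, Carath\'eodory's theorem, and the Cauchy--Schwarz inequality.
  \item We read off a necessary condition for equality. For $d\ge2$, a round can attain the bound only if $d+1$ of the local balls are congruent and mutually tangent, as in the example of~\cite{AMS26}.
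\end{itemize}

The idea is a trade-off. If the local balls are large, their centers are close to the old center. If they are small, their centers are close to each other, because the balls meet in pairs. Write $P$ and $Q$ for the old and new vectors, and $\rho_P$ and $\rho_Q$ for the radii of their smallest enclosing balls. For one and the same weighted mean $S$ of the squared local radii, the two effects read
\[
  \rho_Q^2\le \rho_P^2-S
  \qquad\text{and}\qquad
  \rho_Q^2\le \frac{2d}{d+1}\,S .
\]
Together they give $\rho_Q^2\le\frac{2d}{3d+1}\rho_P^2$.

\paragraph*{Paper outline.}
Section~\ref{sec:related} compares our argument with earlier ones and names the sources of its ingredients. Section~\ref{sec:model} fixes the model. We prove the theorem in Section~\ref{sec:contraction} and discuss equality in Section~\ref{sec:tightness}.

\section{Related Work}\label{sec:related}

\paragraph{Agreement in static and dynamic networks.}
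Approximate agreement on real numbers goes back to Dolev et al.~\cite{DLPSW86}, and its vector version with convex validity to Mendes, Herlihy, Vaidya, and Garg~\cite{MHVG15}. Charron-Bost, F\"ugger, and Nowak~\cite{CBFN15} characterized the dynamic networks in which the problem is solvable. They reduced rooted graphs to non-split graphs by grouping rounds, which explains the central role of the non-split model.

\paragraph{Contraction via smallest enclosing balls.}
Melnyk~\cite{M26} introduced \bmp{} and proved a contraction of $1/\sqrt2$ in a setting where all local balls share a point. She encloses the new vectors in a ball centered halfway between this point and the old center. Milentijevi\'c and Schmid~\cite{MS26} use a weighted midpoint in a similar way for a related algorithm. Aab, Melnyk, and Schmid~\cite{AMS26} carried Melnyk's method over to non-split networks by inflating the local balls first. They also prove lower bounds, which we do not revisit. We keep one idea from these analyses, namely the Pythagorean inequality between a local ball and the old global ball~\cite[Lemma~4.6]{AMS26}. Below, it follows in one line from identity~\eqref{eq:identity}.

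\paragraph{Inflating pairwise intersecting balls.}
Gr\"unbaum~\cite{G60} studied the necessary inflation factor under the name \emph{expansion constant}. The derivation by Cambus et al.~\cite{CMMS26}, on which~\cite{AMS26} relies, uses Helly's theorem and the Soddy--Gosset theorem on tangent spheres. Milentijevi\'c and Schmid~\cite{MS26} prove a dimension-free inflation theorem by averaging over the balls that are tight at an optimal point. For pairwise intersections their factor is $\sqrt2$, which leads only to the limiting contraction $\sqrt{2/3}$.

An elementary proof of the sharp factor is the weighted Vietoris--Rips lemma of Bell et al.~\cite[Theorem~3.2]{BLMRS19}. Substituting it into~\cite{AMS26} gives the simplest earlier route to the theorem that we know. Besides the basic facts on smallest enclosing balls, this route needs a second minimax problem, in which distances are divided by the radii, and an optimality condition for that problem. It continues with the selection of an extremal pair of balls, an inequality for this pair, and the construction of the new center. In our proof, the calculation~\eqref{eq:second} takes the place of all these steps.

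\paragraph{Jung's theorem and variance.}
Lemma~\ref{lem:weights} is classical. It says that the squared radius of a smallest enclosing ball is the variance of a distribution on its boundary; see Lim and McCann~\cite{LM20} for this viewpoint. Its first part corresponds to Lemmas~4.3 and~4.4 of~\cite{AMS26}, and its identity occurs in their Lemma~4.7, where it serves to compute radii in examples. Summing squared pairwise distances against such weights and gaining from the vanishing diagonal is a standard way to prove Jung's theorem~\cite{J01}; compare~\cite[2.10.40--41]{F69}. We borrow this device and use it with unequal radii. Our observation is that the weights of the new ball serve both for this estimate and for the Pythagorean one, so that the two combine directly.

\section{Model and Definitions}\label{sec:model}

We use the model of~\cite{AMS26}. There is a finite nonempty set $N$ of nodes. Their states lie in a real inner product space of dimension $d\ge1$, which we identify with $\R^d$. All balls are closed.

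\paragraph{Adversary.}
Time is divided into synchronous rounds $t=1,2,\dots$. For each round, an adversary picks a directed graph $G_t$ on $N$. Let $\operatorname{In}_t(v)$ consist of $v$ and its in-neighbors in $G_t$. In the \emph{non-split model}, the only restriction is that $\operatorname{In}_t(v)\cap\operatorname{In}_t(w)\ne\emptyset$ for all $v,w\in N$ and all $t$.

\paragraph{Algorithm execution.}
Node $v$ starts with an input $s_{0,v}\in\R^d$. In round $t$, it computes its state $s_{t,v}$ from its \emph{view}
\[
  M_{t,v}=\{s_{t-1,w} : w\in\operatorname{In}_t(v)\}.
\]
Multiplicities do not affect our algorithm, so we treat views as sets. Let $P_t=\{s_{t,v}:v\in N\}$. In the non-split model, the views of round $t$ are pairwise intersecting subsets of $P_{t-1}$.

\paragraph{Asymptotic agreement.}
The three usual requirements can be stated together.

\begin{definition}[Asymptotic agreement]
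An algorithm solves \emph{asymptotic agreement} if, for all inputs and all admissible graph sequences, each sequence $(s_{t,v})_{t\ge0}$ has a limit (\emph{convergence}), this limit does not depend on $v$ (\emph{agreement}), and it belongs to $\conv P_0$ (\emph{validity}).
\end{definition}

\paragraph{Contraction.}
A nonempty bounded set $M\subseteq\R^d$ lies in a unique ball of minimum radius, its \emph{smallest enclosing ball}. We write $c_M$ for the center and $\rho_M$ for the radius of this ball. The smallest enclosing ball of a view is called a \emph{local ball}.

\begin{definition}[Contraction]
The \emph{contraction in round $t$} is $\kappa_t=\rho_{P_t}/\rho_{P_{t-1}}$, with $\kappa_t=0$ if $\rho_{P_{t-1}}=0$. The \emph{contraction rate} of an algorithm is the supremum of $\limsup_{t\to\infty}(\kappa_1\cdots\kappa_t)^{1/t}$ over all node sets, inputs, and admissible graph sequences.
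\end{definition}

\section{Asymptotic Agreement Algorithm}\label{sec:algorithm}

In this section, we recall the algorithm, prove its contraction bound, and examine the rounds that attain the bound.

\begin{definition}[\bmp{}~\cite{M26,AMS26}]
In each round $t$, every node $v$ moves to the center of its local ball, that is, $s_{t,v}=c_{M_{t,v}}$.
\end{definition}

\subsection{Contraction in non-split networks}\label{sec:contraction}

Our goal is the following theorem of Aab, Melnyk, and Schmid.

\begin{theorem}[{\cite[Theorem~1]{AMS26}}]\label{thm:main}
Let $d\ge1$. In the non-split model, \bmp{} solves asymptotic agreement, and every round $t$ satisfies
\begin{equation}\label{eq:main}
  \rho_{P_t}\le\sqrt{\frac{2d}{3d+1}}\;\rho_{P_{t-1}} .
\end{equation}
In particular, its contraction rate is at most $\sqrt{2d/(3d+1)}$.
\end{theorem}

We need one classical fact about smallest enclosing balls. Its proof uses Carath\'eodory's theorem: every point in the convex hull of a set $A\subseteq\R^d$ is a convex combination of at most $d+1$ points of $A$.

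\begin{lemma}\label{lem:weights}
Let $M\subseteq\R^d$ be finite and nonempty. There are points $a_0,\dots,a_d\in M$, not necessarily distinct and all at distance $\rho_M$ from $c_M$, and weights $\lambda_0,\dots,\lambda_d\ge0$ with sum $1$, such that $c_M=\sum_i\lambda_ia_i$. They satisfy
\begin{equation}\label{eq:identity}
  \sum_{i=0}^d\lambda_i\norm{a_i-y}^2=\rho_M^2+\norm{c_M-y}^2
  \qquad\text{for all } y\in\R^d .
\end{equation}
\end{lemma}

\begin{proof}
Translate so that $c_M=0$, and let $A=\{a\in M:\norm a=\rho_M\}$. If $0\notin\conv A$, a separating hyperplane gives a vector $u$ with $\ip au>0$ for all $a\in A$. For small $\varepsilon>0$, every $p\in M$ then has
\[
  \norm{p-\varepsilon u}^2=\norm p^2-2\varepsilon\ip pu+\varepsilon^2\norm u^2<\rho_M^2 ,
\]
since $\ip pu>0$ if $p\in A$, and $\norm p<\rho_M$ otherwise. This contradicts the minimality of $\rho_M$. Hence $0\in\conv A$, and Carath\'eodory's theorem provides the points and weights. To obtain~\eqref{eq:identity}, expand the squares and use $\sum_i\lambda_ia_i=0$.
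\end{proof}

We can now prove the theorem.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a round $t$, write $P=P_{t-1}$ and $Q=P_t$, and put the origin at $c_P$. Lemma~\ref{lem:weights}, applied to $Q$, gives new states $q_0,\dots,q_d$ and weights $\lambda_0,\dots,\lambda_d$. Each $q_i$ equals $c_{M_i}$ for some view $M_i\subseteq P$. Set
\[
  r_i=\rho_{M_i},\qquad S=\sum_i\lambda_ir_i^2,\qquad T=\sum_i\lambda_ir_i .
\]

\emph{The views lie in the old ball.}
All points of $M_i$ have norm at most $\rho_P$, so~\eqref{eq:identity} for $M_i$ with $y=0$ gives $r_i^2+\norm{q_i}^2\le\rho_P^2$. By~\eqref{eq:identity} for $Q$ with $y=0$,
\begin{equation}\label{eq:first}
  \rho_Q^2\le\rho_Q^2+\norm{c_Q}^2=\sum_i\lambda_i\norm{q_i}^2\le\rho_P^2-S .
\end{equation}

\emph{The views meet in pairs.}
A point of $M_i\cap M_j$ shows that $\norm{q_i-q_j}\le r_i+r_j$. Identity~\eqref{eq:identity} for $Q$ with $y=q_j$ reads $\sum_i\lambda_i\norm{q_i-q_j}^2=2\rho_Q^2$. We average it over $j$ with the weights $\lambda_j$. The terms with $i=j$ vanish, so
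\begin{equation}\label{eq:second}
\begin{aligned}
  \rho_Q^2
  &\le\frac12\sum_{i\ne j}\lambda_i\lambda_j(r_i+r_j)^2
   = S+T^2-2\sum_i(\lambda_ir_i)^2\\
  &\le S+\frac{d-1}{d+1}\,T^2
   \le\frac{2d}{d+1}\,S .
\end{aligned}
\end{equation}
Here the first sum runs over ordered pairs, and the second line uses the Cauchy--Schwarz inequalities $T^2\le(d+1)\sum_i(\lambda_ir_i)^2$ and $T^2\le S$.

Combining~\eqref{eq:first} and~\eqref{eq:second} yields
\begin{equation}\label{eq:combine}
  \rho_P^2\ge\rho_Q^2+S\ge\Bigl(1+\frac{d+1}{2d}\Bigr)\rho_Q^2=\frac{3d+1}{2d}\,\rho_Q^2 .
\end{equation}
This is~\eqref{eq:main}. Thus every $\kappa_t$, and with it the contraction rate, is at most $\kappa=\sqrt{2d/(3d+1)}<1$.

Correctness follows in the usual way. By Lemma~\ref{lem:weights}, each new state is a convex combination of old states. The compact sets $\conv P_0\supseteq\conv P_1\supseteq\cdots$ therefore have a common point $x$. Both $x$ and $s_{t,v}$ lie in the smallest enclosing ball of $P_t$, so $\norm{s_{t,v}-x}\le2\kappa^t\rho_{P_0}$. Hence all nodes converge to the same point $x\in\conv P_0$.
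\end{proof}

The model of Theorem~\ref{thm:main} has finitely many nodes, but the one-round estimate in~\cite{AMS26} is written for bounded sets of states. A compactness argument covers this case as well.

\begin{remark}[Infinitely many nodes]
Inequality~\eqref{eq:main} holds for any node set, provided that $P=P_{t-1}$ is bounded.

First, Lemma~\ref{lem:weights} holds for compact $M$. In its proof, $\conv A$ is then compact, so we can choose $u$ with $\ip au>1$ on $A$. The points $p\in M$ with $\ip pu>1$ satisfy $\norm{p-\varepsilon u}^2\le\rho_M^2-2\varepsilon+\varepsilon^2\norm u^2$. The other points form a compact set disjoint from $A$, so their norms are bounded away from $\rho_M$. A small $\varepsilon$ again gives a smaller ball.

Now let $Q$ be any finite nonempty subset of $P_t$. Replacing each view by its closure does not change its smallest enclosing ball, and \eqref{eq:first}--\eqref{eq:combine} give $\rho_Q\le\kappa\rho_P$. So any finitely many of the balls of radius $\kappa\rho_P$ around the points of $P_t$ intersect. By compactness they all do, which means $\rho_{P_t}\le\kappa\rho_P$.
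\end{remark}

\subsection{Tightness for one round}\label{sec:tightness}

For every $d\ge2$, Aab, Melnyk, and Schmid~\cite[Theorem~2]{AMS26} construct a round that attains the bound, using local balls centered at the vertices of a regular simplex. Our proof shows that this part of their construction is forced.

\begin{corollary}
Let $d\ge2$, and suppose that \bmp{} has contraction exactly $\sqrt{2d/(3d+1)}$ in a non-split round on finitely many nodes with old states $P$. Then there are $d+1$ mutually tangent local balls of radius $\sqrt{(d+1)/(3d+1)}\,\rho_P$ whose centers form a regular $d$-simplex with centroid $c_P$.
\end{corollary}

\begin{proof}
We keep the notation from the proof of Theorem~\ref{thm:main}. We have $\rho_P>0$ and equality throughout~\eqref{eq:combine}, hence throughout~\eqref{eq:first} and~\eqref{eq:second}. In particular, $S=\frac{d+1}{3d+1}\rho_P^2>0$ and $c_Q=c_P$.

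Since $d\ge2$, the last step of~\eqref{eq:second} forces $T^2=S$. The step before it forces $\lambda_ir_i=T/(d+1)>0$ for all $i$, so all weights are positive. Now $\sum_i\lambda_i(r_i-T)^2=S-T^2=0$ gives $r_i=T$, and therefore $\lambda_i=1/(d+1)$. Finally, the first step of~\eqref{eq:second} forces $\norm{q_i-q_j}=2T$ for $i\ne j$. Thus the balls of radius $T=\sqrt S$ around the $q_i$ are mutually tangent, and the $q_i$ form a regular simplex with centroid $\sum_i\lambda_iq_i=c_P$.
\end{proof}

\section{Conclusion}

We gave a direct proof that \bmp{} solves asymptotic agreement in non-split networks with contraction at most $\sqrt{2d/(3d+1)}$ per round. The geometric input is one identity for smallest enclosing balls and the triangle inequality. The dimension enters only as a bound on the number of points that support the new ball. Like the original analysis, ours treats each round separately, so it does not determine the exact contraction rate over many rounds. The condition for equality in Section~\ref{sec:tightness} may be a starting point for the amortized analysis proposed in~\cite{AMS26}.

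\end{document}
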